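# Incomplete Learning under Certainty-Equivalence Control: A Sharp Tail Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly fits a linear response by least squares and sets an unconstrained control as a function of the estimated slope. The derivative of this function lies between two positive constants. Keskin and Zeevi (2018) showed that, under i.i.d. mean-zero noise with finite variance and a density of full support, the estimates converge to a wrong value with positive probability. We determine how far the variance condition can be relaxed. Incomplete learning persists whenever the left tail of the noise is $o(z^{-3/2})$, and for symmetric noise a finite mean suffices. The exponent $3/2$ is exact: under a skewed stable law whose tails are $O(z^{-3/2})$, the unmodified policy learns the slope with probability one. These results hold whether the intercept is known or estimated, with a continuously differentiable control function in the latter case. We also classify all mean-zero stable laws of index in $(1,2)$. Finally, we give a unit-variance counterexample to the extension of the incomplete learning theorem to martingale-difference noise.

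**Keywords:** certainty equivalence, incomplete learning, heavy tails, least squares, Lyapunov exponent.

## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** A certainty-equivalence policy treats its current estimate as the truth. It can therefore select controls that yield too little information to correct that estimate. Keskin and Zeevi (2018), hereafter KZ, showed that this happens even when controls are unconstrained, because the estimates are attracted to an uninformative interior point. They proved this for Gaussian noise, extended it to i.i.d. noise with finite variance, and stated a further extension to square-integrable martingale differences.

These results suggest that the shape of the noise is immaterial. A natural guess is that incomplete learning needs only a law of large numbers, and hence only a finite mean. We show that this guess is false, and that the critical moment is of order $3/2$.

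**Overview of main results.** We study linear responses and unconstrained controls, with the control functions specified in §2. The noise has mean zero and a density of full support, and it is i.i.d. except in the last result.

First, incomplete learning occurs whenever $\mathbb P\{\epsilon<-z\}=o(z^{-3/2})$, and in particular whenever $\mathbb E|\epsilon|^{3/2}<\infty$. It also occurs for every symmetric noise law (Theorem 1). No regularity of the tails is required.

Second, the $o$ cannot be replaced by $O$. For every $c>0$ there is a noise law with $\mathbb P\{|\epsilon|>z\}\le cz^{-3/2}$ under which the policy is strongly consistent (Theorem 2 and Corollary 1). The environment is static, no observation is discarded, and no exploration is forced. The same law works when the intercept is also unknown. For stable laws and power-law tails, we locate the transition as a function of tail index and skewness (Theorems 2 and 3).

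Third, identical distribution cannot simply be dropped. With a known intercept, we construct independent, symmetric, unit-variance noise under which the policy is strongly consistent (Theorem 4). The martingale-difference extension in §7 of KZ therefore fails as stated.

**Conventions and organization of the paper.** Numbered references to KZ follow the version dated November 17, 2017. Section 2 formulates the problem and relates it to a Lyapunov exponent. Section 3 treats incomplete learning, §4 complete learning, and §5 noise that is not identically distributed. Section 6 concludes. The proofs are collected in the appendices.

### 1.2 Origins of the threshold and related literature

Lai and Robbins (1982) showed that iterated least squares controls can settle on the boundary of the feasible set, and den Boer and Zwart (2014) proved a similar result for pricing. KZ identified the interior mechanism studied here. Their Theorems 1 and 4(i) are the closest antecedents of our Theorem 1, and the latter also covers certain nonlinear responses.

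For an unknown intercept, the strongest result we know is due to Kaji, Kandori and Yamamoto (2026). They consider a Bayesian decision maker with Gaussian noise, a Gaussian prior and a compact action interval. Under a smooth rule that responds to slope revisions, learning fails with probability one at almost every regular parameter. Their analysis centers on the gap between the current and average actions and on its contraction near a limit. We use the same gap. Our Theorem 2 shows that, for unconstrained least squares, a change of noise law can remove the contraction and give learning with probability one.

Stabilization by multiplicative noise is classical; see Appleby, Berkolaiko and Rodkina (2009) for difference equations with finite variance. The number $3/2$ has appeared in the recurrence theory of zero-drift Markov chains with heavy-tailed jumps toward the origin. Rogozin and Foss (1978) discovered that transition. Georgiou, Menshikov, Petritis and Wade (2019) generalized it under power-law tail assumptions, and the two trigonometric constants in our proof of Theorem 3 also occur in their criteria.

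The learning problem requires three further ingredients. We need a sign result for laws with irregular tails (Proposition 3) and an exact computation at the critical index (Proposition 4). We also need to show that unbounded information implies consistency (Proposition 5), since the usual arguments for that step require at least a finite variance (Lai and Wei 1982; KZ, Proposition 1).

## 2 Problem Formulation

### 2.1 The model and preliminaries

**Observations and controls.** Responses satisfy
$$y_t=\mu+\theta x_t+\epsilon_t,\qquad t=1,2,\dots\tag{2.1}$$
Except in §5, the $\epsilon_t$ are i.i.d. copies of an integrable, mean-zero variable $\epsilon$ that has a density $h$ and support $\mathbb R$. Put $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$.

The policy $\mathcal C$ uses $t_0$ deterministic initial controls. For $t\ge t_0$ it computes the least squares slope estimate $\hat\theta_{t+1}$ from all $t$ observations and sets
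$$x_{t+1}=\psi(\hat\theta_{t+1}).$$
As in KZ, the control function $\psi:\mathbb R\to\mathbb R$ is differentiable, with $0<\ell\le\psi'\le L<\infty$. We consider two models.

* **Model K (known intercept).** Here $\mu=0$, $t_0=1$, $x_1\ne0$, and $\theta\neq\zeta:=\psi^{-1}(0)$. This is the linear model of KZ. Set $\bar x_t=\bar\epsilon_t=0$ and $\gamma_t=1$.
* **Model U (unknown intercept).** Here $\mu$ is estimated along with $\theta$, $t_0=2$, $x_1\ne x_2$, and $\psi'$ is continuous. Let $\bar x_t,\bar\epsilon_t$ be the averages over the first $t$ periods, and set $\gamma_t=1-1/t$.

An *instance* consists of one of these models, its parameters, its initial controls and a control function. Changing the signs of $y_t,\mu,\theta,\epsilon_t$ turns a decreasing control function into an increasing one. All our results therefore apply to decreasing $\psi$, with the two tails of the noise interchanged.

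**Least squares recursions.** In both models,
$$\hat\theta_{t+1}=\theta+\frac{M_t}{J_t},\qquad J_t=\sum_{i\le t}(x_i-\bar x_t)^2,\qquad M_t=\sum_{i\le t}(x_i-\bar x_t)\epsilon_i .\tag{2.2}$$
For $t>t_0$, let $u_t=x_t-\bar x_{t-1}$. Then $\gamma_t\in[2/3,1]$ and
$$J_t=J_{t-1}+\gamma_tu_t^2,\quad M_t=M_{t-1}+\gamma_tu_t(\epsilon_t-\bar\epsilon_{t-1}),\quad \bar x_t=\bar x_{t-1}+(1-\gamma_t)u_t.\tag{2.3}$$
We call $J_t$ the information and write $J_\infty$ for its limit.

### 2.2 Incomplete learning and the Lyapunov exponent

**Definition (incomplete and complete learning).** *An instance exhibits incomplete learning if, with positive probability, $J_\infty<\infty$ and $\hat\theta_t$ converges to a limit other than $\theta$. It exhibits complete learning if, almost surely, $J_\infty=\infty$ and $\hat\theta_t\to\theta$.*

In Model K, finite information forces $\hat\theta_t\to\zeta$. Thus our notion of incomplete learning implies that of KZ.

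The uninformative estimate in period $t>t_0$ is $\zeta_t=\psi^{-1}(\bar x_{t-1})$. Define
$$v_t=\hat\theta_t-\zeta_t,\qquad e_t=\hat\theta_t-\theta,\qquad k_t=\frac{u_t}{v_t},\qquad d_t=\frac{\zeta_{t+1}-\zeta_t}{v_t},$$
with $k_t=\psi'(\zeta_t)$ and $d_t=0$ when $v_t=0$. Then $k_t\in[\ell,L]$ and $0\le d_t\le L/(\ell t)$. In Model K, $d_t=0$.

Equations (2.2)–(2.3) give $\hat\theta_{t+1}-\hat\theta_t=\gamma_tu_t(\epsilon_t-\bar\epsilon_{t-1}-e_tu_t)/J_t$. Hence
$$v_{t+1}=v_t(1-\beta_t+s_t\epsilon_t),\qquad s_t=\frac{\gamma_tk_t}{J_t},\qquad \beta_t=d_t+s_t(\bar\epsilon_{t-1}+e_tu_t).\tag{2.4}$$
The variables $u_t,v_t,J_t,s_t,\beta_t$ are $\mathcal F_{t-1}$-measurable. When information stays bounded, $\beta_t$ vanishes and $s_t$ converges. The relevant Lyapunov exponent is therefore
$$\lambda(s)=\mathbb E\log|1+s\epsilon|\in[-\infty,\infty).$$

**Proposition 1 (attraction).** *If $\lambda(s)<0$ for arbitrarily small $s>0$, then every instance exhibits incomplete learning.*

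**Proposition 2 (repulsion).** *If $h$ is bounded and $\lambda(s)>0$ for all $s\in(0,L/J_{t_0}]$, then $J_\infty=\infty$ almost surely.*

## 3 Incomplete Learning beyond Finite Variance

**Theorem 1 (incomplete learning).** *Every instance exhibits incomplete learning if $\epsilon$ is symmetric, or if*
$$\liminf_{z\to\infty}\ z^{1/2}\,\mathbb E\big[|\epsilon|;\ \epsilon<-z\big]=0.\tag{3.1}$$
*Condition (3.1) holds if $\mathbb P\{\epsilon<-z\}=o(z^{-3/2})$, and in particular if $\mathbb E|\epsilon|^{3/2}<\infty$.*

Condition (3.1) asks nothing of the right tail beyond integrability, and it restricts the left tail only along a sequence. At this generality we cannot expand $\lambda$ near zero. Instead, we average it against an arcsine distribution, whose logarithmic potential is constant on its support. This yields the following result.

**Proposition 3 (negative exponents).**

*(i) Under (3.1), $\lambda(s)<0$ for arbitrarily small $s>0$.*

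*(ii) For every noise law in §2.1, $\lambda(s)+\lambda(-s)<0$ for arbitrarily small $s>0$.*

**Remark 1.** By part (ii) and Proposition 1, each noise law causes incomplete learning either for all increasing control functions or for all decreasing ones. A law that prevents it must be skewed in a direction matched to the control.

## 4 Complete Learning under Skewed Noise

### 4.1 An example at the threshold

Fix $\alpha\in(1,2)$ and $c_-,c_+\ge0$, not both zero. Let $\mathcal S(\alpha,c_-,c_+)$ be the mean-zero stable law with characteristic function
$$\chi(w)=\exp\Big\{\Gamma(-\alpha)\,w^\alpha\big(c_+e^{-i\pi\alpha/2}+c_-e^{i\pi\alpha/2}\big)\Big\},\qquad w\ge0.\tag{4.1}$$
Here $\Gamma(-\alpha)>0$. It is classical (Zolotarev 1986; Sato 1999, §14) that this law has a bounded, positive density satisfying
$$\lim_{z\to\infty}z^{1+\alpha}h(\pm z)=c_\pm.\tag{4.2}$$

**Example 1: Critical noise.** *Let $\epsilon$ have the law $\mathcal S(3/2,c_-,0)$, with any $c_->0$.*

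This noise has all absolute moments of order below $3/2$. It satisfies the condition of the next theorem with equality.

**Theorem 2 (classification of stable laws).** *Let $\epsilon$ have the law $\mathcal S(\alpha,c_-,c_+)$. If*
$$c_++c_-\cos\pi\alpha\le0,\tag{4.3}$$
*then every instance exhibits complete learning. In Model K, moreover, $|\hat\theta_t-\theta|=O(t^{-r})$ almost surely for each $r<1-1/\alpha$. If (4.3) fails, every instance exhibits incomplete learning.*

**Corollary 1 (sharpness of Theorem 1).** *For every $c>0$ there is a mean-zero noise law with a bounded, positive density such that $\mathbb P\{|\epsilon|>z\}\le cz^{-3/2}$ for all $z>0$, and every instance exhibits complete learning.*

To see why skewness matters, consider the multiplier $1+s\epsilon$ in (2.4). Small centered shocks reduce $\log|v_t|$ on average, by concavity. A very large negative shock carries the estimate across the uninformative point and leaves it farther away than before. Since the mean is zero, such shocks are also balanced by a positive bias in the remaining ones, which pushes the estimate outward. Under (4.3), these two effects outweigh the contraction at every information level.

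**Proposition 4 (the exponent of a stable law).** *For the law $\mathcal S(\alpha,c_-,c_+)$ under (4.3), and for every $s>0$,*
$$\lambda(s)=\int_0^\infty e^{-r}\Big(1-\operatorname{Re}\exp\big\{\Gamma(-\alpha)(sr)^\alpha(c_++c_-e^{i\pi\alpha})\big\}\Big)\frac{dr}{r}>0.\tag{4.4}$$

In Example 1, scaled so that $\Gamma(-3/2)c_-=1$, this reads
$$\lambda(s)=\int_0^\infty e^{-r}\Big(1-\cos\big((sr)^{3/2}\big)\Big)\frac{dr}{r}\sim s^3\qquad\text{as }s\downarrow0.$$
The term of order $s^{3/2}$ vanishes, so first-order tail asymptotics cannot decide the critical case.

### 4.2 From information to consistency

Propositions 2 and 4 give $J_\infty=\infty$, but this alone does not yield consistency. With tail index $\alpha$, the natural scale of $M_t$ is $(\sum|u_i|^\alpha)^{1/\alpha}$. This can exceed $J_t$ if the information comes from a long run of very small gaps.

We exclude such runs by using the noise a second time. A heavy left tail forces sign changes of $v_t$, and a discrete form of Tanaka's formula converts them into an upper bound on $\sum|u_i|$.

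**Proposition 5 (unbounded information implies consistency).** *Suppose that, for some $\alpha\in(1,2)$, some positive constants $c_1,c_2$, and all large $z$,*
$$c_1z^{-\alpha}\le\mathbb P\{\epsilon<-z\}\le\mathbb P\{|\epsilon|>z\}\le c_2z^{-\alpha}.$$
*Then, in every instance, $\hat\theta_t\to\theta$ almost surely on $\{J_\infty=\infty\}$. In Model K, the error on this event is almost surely $O(t^{-r})$ for each $r<1-1/\alpha$.*

### 4.3 General power-law tails

Away from the critical curve, the noise need not be stable, provided the initial controls are sufficiently informative.

**Theorem 3 (power-law noise).** *Suppose that $h$ is bounded and satisfies (4.2) for some $\alpha\in(1,2)$ and $c_\pm\ge0$.*

*(i) If $c_++c_-\cos\pi\alpha>0$, every instance exhibits incomplete learning.*

*(ii) If $c_++c_-\cos\pi\alpha<0$, there is $s_0>0$, depending only on $h$, such that every instance with $J_{t_0}\ge L/s_0$ exhibits complete learning.*

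## 5 Noise That Is Not Identically Distributed

KZ state in their §7 that their Theorem 4 remains valid for square-integrable martingale differences whose conditional densities have full support. The following noise meets those conditions.

**Example 2: Independent noise with unit variance.** *Put $p_t=(t+1)^{-1/4}$, $\sigma_t=(t+1)^{-1}$, and $\omega_t^2=(1-(1-p_t)\sigma_t^2)/p_t$. Independently over $t$, draw $\epsilon_t$ from $\mathrm{Normal}(0,\omega_t^2)$ with probability $p_t$, and from $\mathrm{Normal}(0,\sigma_t^2)$ otherwise.*

Each $\epsilon_t$ is symmetric, has variance one, and has a smooth positive density.

**Theorem 4 (complete learning with constant variance).** *Under the noise of Example 2, every instance of Model K exhibits complete learning.*

Model K is the identity-link case of the model in Theorem 4(i) of KZ, so their martingale-difference extension needs an additional hypothesis. The example does not bear on their i.i.d. theorem. It works because the variance is carried by increasingly rare shocks, which eventually exceed any fixed information level.

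## 6 Concluding Remarks

**Comparison with antecedent work.** For linear responses and i.i.d. noise, the second moment in the incomplete learning theorem can be replaced by a moment of order $3/2$, and by no lower moment. The threshold is the same for the fixed uninformative estimate of Model K and the moving one of Model U.

**Scope.** Our complete learning results use unconstrained controls and the bound $\psi'\ge\ell$. They do not address the boundary mechanism of Lai and Robbins (1982). We also do not treat nonlinear responses, or controls that depend on the estimated intercept.

**Open questions.** In Model U we obtain no convergence rate in terms of $t$, and we prove failure only with positive probability. The Gaussian theorem of Kaji et al. (2026) suggests that failure in this model has probability one whenever the noise is stable and (4.3) is violated. We have not proved this.

## Appendix A: Proofs of the Results in §2

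**Lemma A.1.** *Almost surely on $\{J_\infty<\infty\}$, the following hold: $\sum u_t^2<\infty$; $v_t\to0$; $\hat\theta_t$ and $\zeta_t$ have a common finite limit $\zeta_\infty$; $\beta_t\to0$; and*
$$s_t\to s_\infty:=\psi'(\zeta_\infty)/J_\infty\in(0,L/J_{t_0}].$$
*In Model K, this requires no assumption on the noise.*

**Proof.** By (2.3), $\sum u_t^2<\infty$, so $u_t$ and $v_t$ tend to zero. The Cauchy–Schwarz inequality gives $\sum|u_t|/t<\infty$. Hence $\bar x_t$ converges, and so do $\zeta_t$ and $\hat\theta_t$.

Next, $k_t\to\psi'(\zeta_\infty)$. In Model K this is differentiability at $\zeta$. In Model U it follows from the mean value theorem and continuity of $\psi'$. Finally, $d_t\to0$ and $e_tu_t\to0$, while $\bar\epsilon_t\to0$ by definition in Model K and by the strong law in Model U. ∎

**Proof of Proposition 1.** We proceed in three steps.

*Step 1: Find a noise path that reaches a suitable rest point.* Put $t_1=t_0+1$. In Model U, set $\epsilon_1=0$. The estimate $\hat\theta_{t_1}$ is a nonconstant affine function of $\epsilon_{t_0}$, so it can be given any value $z>\zeta_{t_1}$.

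The resulting values $j(z)=J_{t_1}$ and $\tilde\zeta(z)=\zeta_{t_1+1}$ are continuous in $z$, and $j(z)\to\infty$ as $z\to\infty$. In Model K, $\tilde\zeta(z)=\zeta\neq\theta$. In Model U, $\tilde\zeta(z)\to\infty$. In both cases $\psi'(\tilde\zeta(z))/j(z)$ is continuous, is positive, and tends to zero. By the intermediate value theorem, we can fix $z$ such that
$$j^*=j(z),\qquad \zeta^*=\tilde\zeta(z),\qquad s^*=\psi'(\zeta^*)/j^*$$
satisfy $\zeta^*\ne\theta$ and $\lambda(s^*)<0$.

Choose $\epsilon_{t_1}$ so that the multiplier in (2.4) is zero. Choose $\epsilon_{t_1+1}$ so that the noise terms up to that period sum to zero, and set all later ones to zero. On this path, for every $n>t_1$,
$$v_{n+1}=0,\qquad J_n=j^*,\qquad\zeta_{n+1}=\zeta^*,\qquad\sum_{i\le n}\epsilon_i=0.\tag{A.1}$$

*Step 2: Bound the multiplier near the rest point.* Let
$$\Lambda(y)=\log\big(|1+s^*y|+\eta(1+|y|)\big).$$
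By monotone convergence, we can fix $\eta>0$ with $\mathbb E\Lambda(\epsilon)<0$. The formulas in (2.4) and the regularity of $\psi$ provide $\delta\in(0,|\zeta^*-\theta|)$ and $n_0$ with the following property. If $t>n_0$ and
$$\max\big\{|v_t|,\ |J_{t-1}-j^*|,\ |\zeta_t-\zeta^*|,\ |\bar\epsilon_{t-1}|\big\}\le\delta,\tag{A.2}$$
then $|\beta_t|\le\eta$ and $|s_t-s^*|\le\eta$. In that case $|v_{t+1}|\le|v_t|e^{\Lambda(\epsilon_t)}$.

*Step 3: Remain near the rest point forever.* Put $\Pi_m=\exp\sum_{i=1}^m\Lambda(\epsilon_{n+i})$, with $\Pi_0=1$, and define
$$E_2=\Big\{\sum_{m\ge0}\Pi_m\le R,\quad \Big|\sum_{i=1}^m\epsilon_{n+i}\Big|\le R+\delta m\ \text{ for all }m\Big\}.$$
The probability of $E_2$ does not depend on $n$. By the strong law, it is positive for large $R$. Fix such an $R$, then $n>\max\{n_0,t_1,(R+1)/\delta\}$, and then $\rho>0$ with
$$\rho+(L/\ell)\rho R+L^2\rho^2R^2\le\delta.$$

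Let $E_1$ be the event that $|v_{n+1}|$, $|J_n-j^*|$ and $|\zeta_{n+1}-\zeta^*|$ are all less than $\rho$, and that $|\sum_{i\le n}\epsilon_i|<1$. These quantities are continuous in $(\epsilon_1,\dots,\epsilon_n)$. By (A.1) and full support, $\mathbb P(E_1)>0$. Independence gives $\mathbb P(E_1\cap E_2)>0$.

On $E_1\cap E_2$, condition (A.2) holds at $t=n+1$. Suppose it holds at $t=n+1,\dots,n+m$. Then $|v_{n+1+i}|\le\rho\Pi_i$ for $0\le i\le m$, and these terms sum to at most $\rho R$. Consequently,
$$|v_{n+m+1}|\le\rho R,\qquad |J_{n+m}-j^*|\le\rho+L^2\rho^2R^2,$$
$$|\zeta_{n+m+1}-\zeta^*|\le\rho+(L/\ell)\rho R,\qquad|\bar\epsilon_{n+m}|\le\frac{1+R+\delta m}{n+m}.$$
Each bound is at most $\delta$, so by induction (A.2) holds for all $t>n$. Hence $J_\infty<\infty$. By Lemma A.1, $\hat\theta_t$ converges to a point within $\delta$ of $\zeta^*$, and this point differs from $\theta$. ∎

**Proof of Proposition 2.** Let $g(a,s)=\mathbb E\log|a+s\epsilon|$. Since $h$ is bounded and $\mathbb E|\epsilon|<\infty$, the second moment of $\log|a+s\epsilon|$ is bounded on compact subsets of $\mathbb R\times(0,\infty)$. Uniform integrability then shows that $g$ is continuous there.

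Because the noise has a density, almost surely no $v_t$ is zero. Put
$$\xi_t=\log|1-\beta_t+s_t\epsilon_t|-g(1-\beta_t,s_t).$$
For each integer $m\ge1$, the variables $\xi_t\mathbb I\{|\beta_t|\le1,\ 1/m\le s_t\le m\}$ are martingale differences with bounded variances. Their averages therefore tend to zero almost surely.

On $\{J_\infty<\infty\}$, Lemma A.1 shows that for some $m$ the indicator is eventually one. Taking logarithms in (2.4), we obtain
$$t^{-1}\log|v_t|\to g(1,s_\infty)=\lambda(s_\infty)>0$$
almost surely on this event. This contradicts $v_t\to0$, so the event is null. ∎

## Appendix B: Proofs of the Results in §3

**Proof of Proposition 3.** Fix $a>0$ and let $b\ge2a$. Consider the arcsine probability measure and its potential:
$$\nu(dj)=\frac{\mathbb I\{a<j<b\}\,dj}{\pi\sqrt{(j-a)(b-j)}},\qquad G(y)=\int\log|j+y|\,\nu(dj).$$
The classical formula for the equilibrium potential of an interval (Saff and Totik 1997, Chapter I) states that
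$$G(y)=\begin{cases}\log\dfrac{b-a}{4},&-b\le y\le-a,\\[2mm] 2\log\dfrac{\sqrt{|y+a|}+\sqrt{|y+b|}}{2},&\text{otherwise.}\end{cases}$$
Thus $G$ is locally absolutely continuous, $G'=0$ on $(-b,-a)$, and
$$G'(y)=\pm\big((y+a)(y+b)\big)^{-1/2},\tag{B.1}$$
with the plus sign for $y>-a$ and the minus sign for $y<-b$.

*Part (i).* Define
$$\Phi(y)=\int\big(j\log|1+y/j|-y\big)\,\nu(dj).$$
For $y\neq-j$, the integrand equals $\int_0^y\log|j+z|\,dz-y\log|j+y|$. Fubini's theorem and integration by parts give
$$\Phi(y)=\int_0^yG(z)\,dz-yG(y)=-\int_0^yzG'(z)\,dz.$$
We have $G'\ge0$ on $(-b,\infty)$ and $G'\ge1/(2\sqrt{ab})$ on $(-a,a)$. For $y<-b$, using $r-a\ge r/2$ when $r\ge b$,
$$\Phi(y)-\Phi(-b)=\int_b^{|y|}\frac{r\,dr}{\sqrt{(r-a)(r-b)}}\le\sqrt{2|y|}\int_b^{|y|}\frac{dr}{\sqrt{r-b}}\le3|y|.$$
It follows that, for all $y$,
$$\Phi(y)\le-\frac{\min\{|y|,a\}^2}{4\sqrt{ab}}+3|y|\,\mathbb I\{y<-b\}.$$

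The integrand defining $\Phi$ is at most $2|y|$, so we may set $y=\epsilon$ and interchange expectation and integration. Since $\mathbb E\epsilon=0$,
$$\sqrt b\int j\lambda(1/j)\,\nu(dj)\le-\frac{\mathbb E\min\{|\epsilon|,a\}^2}{4\sqrt a}+3\sqrt b\;\mathbb E\big[|\epsilon|;\ \epsilon<-b\big].$$
The first term on the right is strictly negative and does not depend on $b$. By (3.1), the right side is negative for some $b\ge2a$. Hence $\lambda(1/j)<0$ for some $j>a$, and $a$ was arbitrary.

*Part (ii).* For $w\ge0$, integration of (B.1) gives
$$G(-w)-G(0)\le-\frac{\min\{w,a\}}{\sqrt{ab}}+3\sqrt{w/b}\;\mathbb I\{w>b\}.$$
Here we used $G'\ge1/\sqrt{ab}$ on $(-a,0)$, and $r-a\ge b/2$ for $r\ge b$. Since $\lambda(s)+\lambda(-s)=\mathbb E\log|1-s^2\epsilon^2|$, setting $w=\epsilon^2$ yields
$$\sqrt b\int\big(\lambda(j^{-1/2})+\lambda(-j^{-1/2})\big)\nu(dj)\le-\frac{\mathbb E\min\{\epsilon^2,a\}}{\sqrt a}+3\,\mathbb E\big[|\epsilon|;\ \epsilon^2>b\big].$$
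The interchange is justified by the upper bound $\log|1-\epsilon^2/j|\le2|\epsilon|/\sqrt a$. The right side is negative for large $b$, and again $a$ was arbitrary. ∎

**Proof of Theorem 1.** Combine Propositions 1 and 3, noting that $\lambda(s)=\lambda(-s)$ for symmetric noise. The last assertion follows from
$$\mathbb E[|\epsilon|;\epsilon<-z]=z\,\mathbb P\{\epsilon<-z\}+\int_z^\infty\mathbb P\{\epsilon<-r\}\,dr$$
and from $z^{3/2}\,\mathbb P\{\epsilon<-z\}\le\mathbb E[|\epsilon|^{3/2};\epsilon<-z]$. ∎

## Appendix C: Proofs of the Results in §4

**Proof of Proposition 4.** Formula (4.1) extends $\chi$ continuously to the quadrant $w=re^{i\phi}$, $0\le\phi\le\pi/2$, and analytically to its interior. On this quadrant, $\log|\chi(w)|=\Gamma(-\alpha)r^\alpha F(\phi)$, where
$$F(\phi)=c_+\cos\big(\alpha(\phi-\pi/2)\big)+c_-\cos\big(\alpha(\phi+\pi/2)\big).$$
We have $F(0)<0$ because $\alpha\in(1,2)$, and $F(\pi/2)\le0$ by (4.3). Also,
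$$F(\phi)\sin(\pi\alpha/2)=F(0)\sin\big(\alpha(\pi/2-\phi)\big)+F(\pi/2)\sin(\alpha\phi).$$
The sine on the left is positive and those on the right are nonnegative. Hence $|\chi|\le1$ on the quadrant.

For $\eta>0$ and real $y$,
$$\frac12\log\frac{\eta^2+y^2}{\eta^2+1}=\int_0^\infty e^{-\eta w}(\cos w-\cos yw)\frac{dw}{w},$$
as one checks by differentiating in $y$. Put $y=1+s\epsilon$. The integrand is bounded in absolute value by $s|\epsilon|e^{-\eta w}$, so Fubini's theorem gives
$$\frac12\,\mathbb E\log\frac{\eta^2+(1+s\epsilon)^2}{\eta^2+1}=\operatorname{Re}\int_0^\infty e^{(i-\eta)w}\big(1-\chi(sw)\big)\frac{dw}{w}.$$

Near zero, $1-\chi(sw)=O(|w|^\alpha)$. At infinity, $|e^{(i-\eta)w}|=e^{-r(\sin\phi+\eta\cos\phi)}$ decays exponentially, uniformly on the quadrant. By Cauchy's theorem, the right side equals
$$\operatorname{Re}\int_0^\infty e^{-(1+i\eta)r}\big(1-\chi(isr)\big)\frac{dr}{r}.$$
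Let $\eta\downarrow0$, using monotone convergence for $\mathbb E\log(\eta^2+(1+s\epsilon)^2)$ and dominated convergence for the integral. This proves the formula in (4.4).

The integrand in (4.4) is nonnegative because $|\chi|\le1$. Condition (4.3) forces $c_->0$, so $c_-\sin\pi\alpha\neq0$. Hence $\chi(isr)=1$ only on a discrete set, and the integral is strictly positive. ∎

In the rest of the paper, sums over $i\le t$ start at $t_0+1$. We use two classical facts.

* If $\xi_t$ are martingale differences and $1\le p\le2$, then $\sum\xi_t$ converges almost surely on $\{\sum\mathbb E[|\xi_t|^p\mid\mathcal F_{t-1}]<\infty\}$ (Chow 1965).
* If i.i.d. mean-zero variables have a finite absolute moment of order $p\in(1,2)$, their averages are almost surely $o(t^{1/p-1})$ (the Marcinkiewicz–Zygmund strong law).

**Lemma C.1.** *Let $1<q<p\le2$ and $B_t=1+\sum_{i\le t}|u_i|^p$. Suppose that $\xi_t$ is $\mathcal F_t$-measurable, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, and $\mathbb E[|\xi_t|^p\mid\mathcal F_{t-1}]\le C_0|u_t|^p$ for a constant $C_0$. Then $\sum_{i\le t}\xi_i=O(B_t^{1/q})$ almost surely.*

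**Proof.** The sequence $B_t$ is predictable and nondecreasing, and
$$\sum_t|u_t|^pB_t^{-p/q}\le\int_1^\infty x^{-p/q}\,dx<\infty.$$
By Chow's theorem, $\sum\xi_tB_t^{-1/q}$ converges. Summation by parts gives the claim. ∎

**Proof of Proposition 5.** Choose $1<q<p<\alpha$ such that
$$\kappa:=q-\alpha(2-p)-(p-1)>0.$$
This holds whenever $p$ and $q$ are close enough to $\alpha$, because $\kappa\to(\alpha-1)^2$ as $p,q\to\alpha$. With $B_t$ as in Lemma C.1, define
$$A_t=\sum_{i\le t}|u_i|,\qquad Y_t=\frac{B_t^{1/q}}{J_t},\qquad Z_t=\max\{1,Y_{t_0},\dots,Y_t\}.$$
Note that $B_t^{1/q}\le J_tZ_t$. Below, $C$ denotes an almost surely finite random constant that does not depend on $t$ and may change between lines.

*Step 1: Bound the estimation error by $Y_t$.* Take $\tilde p\in(p,\alpha)$. Then $\bar\epsilon_t=o(t^{1/\tilde p-1})$, so $\sum|\bar\epsilon_t|^{p/(p-1)}<\infty$. Hölder's inequality gives
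$$\sum_{i\le t}|u_i\bar\epsilon_{i-1}|\le CB_t^{1/p}\le CB_t^{1/q}.\tag{C.1}$$
Combining this with (2.3) and Lemma C.1, applied to $\gamma_tu_t\epsilon_t$, we obtain
$$|e_{t+1}|=|M_t|/J_t\le CY_t.\tag{C.2}$$
Both $\psi$ and $\psi^{-1}$ are Lipschitz, and $\bar x_i$ is either zero or an average of controls. Therefore
$$|u_i|+|v_i|+|\theta-\zeta_i|\le CZ_t\qquad\text{for }t_0<i\le t+1.\tag{C.3}$$

*Step 2: Bound $A_t$.* Let $S_t=J_tv_{t+1}$. By (2.3)–(2.4),
$$S_t=S_{t-1}+\gamma_tu_t\epsilon_t+R_t,$$
where
$$R_t=(\theta-\zeta_t)\gamma_tu_t^2-\gamma_tu_t\bar\epsilon_{t-1}-J_t(\zeta_{t+1}-\zeta_t).$$
We have $|\zeta_{i+1}-\zeta_i|\le|u_i|/(\ell i)$. Split $\sum_{i\le t}|u_i|/i$ at $n=\lceil J_t\rceil$. Apply (C.3) to the terms with $i\le n$, and the Cauchy–Schwarz inequality to the rest. Since $\sum_{i\le t}u_i^2\le2J_t$, this gives
$$\sum_{i\le t}\frac{|u_i|}{i}\le CZ_t(1+\log n)+\sqrt{2J_t/n}\le CZ_t\log(2+J_t).$$
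Together with (C.1) and (C.3), it follows that
$$|S_t|+\sum_{i\le t}|R_i|\le CJ_tZ_t\log(2+J_t).\tag{C.4}$$

Now put $W_i=|S_{i-1}+\gamma_iu_i\epsilon_i|-|S_{i-1}|$. Since $W_i\le|S_i|-|S_{i-1}|+|R_i|$, the sum $\sum_{i\le t}W_i$ is at most the left side of (C.4). Since $|W_i|\le|u_i\epsilon_i|$, Lemma C.1 applies to $W_i-\mathbb E[W_i\mid\mathcal F_{i-1}]$. Hence
$$\sum_{i\le t}\mathbb E[W_i\mid\mathcal F_{i-1}]\le CJ_tZ_t\log(2+J_t).\tag{C.5}$$

To bound the same sum from below, write $S_{i-1}=\gamma_iu_iz_i$, where $z_i=J_{i-1}/(\gamma_ik_i)$. For $i\le t$ we have $0<z_i\le2J_t/\ell$. Because $\mathbb E\epsilon=0$,
$$\mathbb E[W_i\mid\mathcal F_{i-1}]=2\gamma_i|u_i|\,m(z_i),\qquad m(z):=\mathbb E(-\epsilon-z)^+.$$
The function $m$ is positive and nonincreasing. By the lower tail bound, there is $c>0$ such that $m(2J/\ell)\ge cJ^{1-\alpha}$ for all $J\ge J_{t_0}$. The left side of (C.5) is thus at least $cJ_t^{1-\alpha}A_t$, and
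$$A_t\le CJ_t^\alpha Z_t\log(2+J_t).\tag{C.6}$$

*Step 3: Show that $Y_t\to0$.* By Hölder's inequality,
$$B_t\le1+A_t^{2-p}(2J_t)^{p-1}.$$
Substitute (C.6) and divide by $J_t^q$. Since $J_t\ge J_{t_0}$, $Z_t\ge1$ and $2-p<q$, we obtain
$$Y_t^q\le CJ_t^{-\kappa}\big(\log(2+J_t)\big)^{2-p}Z_t^{q}.$$
On $\{J_\infty=\infty\}$ this gives $Y_t=o(Z_t)$. As $Z_t=\max\{Z_{t-1},Y_t\}$, the sequence $Z_t$ is eventually constant. Hence $Y_t\to0$, and (C.2) yields $\hat\theta_t\to\theta$.

In Model K it follows that $u_t=x_t\to\psi(\theta)\ne0$. Both $J_t$ and $B_t$ then grow linearly, so (C.2) gives $|e_{t+1}|=O(t^{1/q-1})$. Finally, $q$ can be taken arbitrarily close to $\alpha$. ∎

**Proof of Theorem 3.** Let $f(y)=\log|1+y|-y$. Since $\mathbb E\epsilon=0$,
$$s^{-\alpha}\lambda(s)=\int_{\mathbb R}f(y)\,|y|^{-1-\alpha}\Big(|y/s|^{1+\alpha}h(y/s)\Big)dy.$$
The factor in large parentheses is bounded. As $s\downarrow0$, it tends to $c_+$ for $y>0$ and to $c_-$ for $y<0$. The function $f(y)|y|^{-1-\alpha}$ is integrable. Integration by parts and Euler's integrals give
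$$\int_0^\infty f(y)\,y^{-1-\alpha}dy=-\frac1\alpha\int_0^\infty\frac{y^{1-\alpha}}{1+y}\,dy=\frac{\pi}{\alpha\sin\pi\alpha},$$
$$\int_0^\infty f(-y)\,y^{-1-\alpha}dy=-\frac1\alpha\,\mathrm{p.v.}\!\int_0^\infty\frac{y^{1-\alpha}}{1-y}\,dy=\frac{\pi\cot\pi\alpha}{\alpha}.$$
In the second line, the boundary terms on the two sides of $y=1$ cancel in the limit. By dominated convergence,
$$\lim_{s\downarrow0}s^{-\alpha}\lambda(s)=\frac{\pi(c_++c_-\cos\pi\alpha)}{\alpha\sin\pi\alpha}.$$

Recall that $\sin\pi\alpha<0$. In case (i) the limit is negative, and Proposition 1 applies. In case (ii) it is positive, so $\lambda>0$ on some interval $(0,s_0]$. Proposition 2 gives $J_\infty=\infty$ almost surely when $J_{t_0}\ge L/s_0$. This case also forces $c_->0$, so Proposition 5 gives consistency. ∎

**Proof of Theorem 2.** Under (4.3), Propositions 2 and 4 give $J_\infty=\infty$ almost surely in every instance. Since $c_->0$, (4.2) implies the hypothesis of Proposition 5, which gives consistency and the rate. If (4.3) fails, apply Theorem 3(i). ∎

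**Proof of Corollary 1.** For the noise of Example 1, $\sup_{z>0}z^{3/2}\,\mathbb P\{|\epsilon|>z\}$ is finite by (4.2). Replacing $\epsilon$ by $\sigma\epsilon$, with $\sigma>0$, multiplies both this supremum and $c_-$ by $\sigma^{3/2}$. Take $\sigma$ small and apply Theorem 2. ∎

## Appendix D: Proof of Theorem 4

*Step 1: Bound the mean and variance of one logarithmic increment.* Let $N$ be standard normal and $w>0$. The density of $wN$ at $y\neq0$ is at most $\min\{1/|y|,\ w/y^2\}$. We claim that, for every real $a$,
$$\mathbb E\log|a+wN|\ge\log w-1,\qquad \mathbb E\log|1+wN|\ge-10w.\tag{D.1}$$
The negative part of $\log|y|$ has integral $2$, and the density of $N$ is below $1/2$. This proves the first bound. For the second, the event $|wN|\le1/2$ contributes at least $-2w\,\mathbb E|N|\ge-2w$. On its complement the density of $wN$ is at most $4w$, so that part contributes at least $-8w$.

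Fix an integer $m\ge1$, and let $|\beta|\le1/2$ and $1/m\le s\le m$. Applying (D.1) to the two components of $\epsilon_t$ gives
$$\mathbb E\log|1-\beta+s\epsilon_t|\ge p_t\big(\log(\omega_t/m)-1\big)-2|\beta|-20m\sigma_t.\tag{D.2}$$

The second moment of this logarithm is bounded by a constant depending only on $m$. For its positive part, use $\mathbb E\epsilon_t^2=1$. For its negative part, note that $|1-\beta+y|\ge1/4$ when $|y|\le1/4$, while the density of $s\epsilon_t$ is at most $4$ when $|y|>1/4$.

*Step 2: Exclude finite information.* Almost surely no $v_t$ is zero. Center $\log|1-\beta_t+s_t\epsilon_t|$ at its conditional mean, and multiply it by $\mathbb I\{|\beta_t|\le1/2,\ 1/m\le s_t\le m\}$. The resulting martingale differences have bounded variances. Since $\sum t^{-3/2}<\infty$, martingale convergence and Kronecker's lemma show that their partial sums are almost surely $o(t^{3/4})$.

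Now work on $\{J_\infty<\infty\}$. By Lemma A.1, for some $m$ the indicator is eventually one. Also, $\beta_t=s_te_tu_t$ is square summable, so $\sum_{i\le t}|\beta_i|=O(t^{1/2})$. Moreover, $\sum_{i\le t}\sigma_i=O(\log t)$. Since $\omega_t\to\infty$, the partial sums of the first term in (D.2) eventually exceed $t^{3/4}$.

Taking logarithms in (2.4) and summing, we obtain
$$\log|v_{t+1}|\ge t^{3/4}-o(t^{3/4}).$$
This contradicts $v_t\to0$. Hence $J_\infty=\infty$ almost surely.

*Step 3: Deduce consistency.* Apply Lemma C.1 to $\xi_t=x_t\epsilon_t$ with $p=2$ and $q=3/2$; its proof does not use identical distribution. This gives $M_t=O((1+J_t)^{2/3})$. Therefore $\hat\theta_{t+1}-\theta=M_t/J_t\to0$ almost surely. ∎
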